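# The Sample Complexity of Best Pareto Subfront Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Pareto front is often too large to be useful, and one would rather know the $k$ arms that approximate it best. We determine how many pulls this takes in a stochastic multi-objective bandit with $K$ arms and $D$ objectives. Suppose that the returned arms must, with probability $1-\delta$, approximate the front within $\alpha$ times the best possible error plus $\epsilon$. For $D\ge5$, $5\le k\le K/2$ and small $\epsilon$ and $\delta$, the minimax budget is, up to absolute constants,**
$$\frac{K}{\epsilon^2}\Big(\ln\frac{kD}{\delta}+(2-\alpha)_+^2\,\ln\ln K\Big).$$
**Thus the factor $\ln K$ of uniform sampling can be reduced to $\ln\ln K$, whatever the size and shape of the front. Unlike in single-objective bandits, it cannot be removed altogether. It disappears exactly when a factor of two is conceded in the approximation error. The upper bound comes from a general algorithm for min-max problems over arms. The lower bound embeds a switching network in five objectives.**

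## I. Introduction

In a multi-objective multi-armed bandit [1], an arm returns a vector of rewards, and all arms may be Pareto optimal. Drugan [2] proposed to identify a *subfront*: a few arms, spread over the front, whose number the user controls. The hope was that the cost would be governed by the size of this representation rather than by the size of the front. Two questions follow. How many pulls are needed to find the best representation of a given size? Can one avoid estimating every arm with high confidence, which costs $K\epsilon^{-2}\ln(KD/\delta)$ pulls?

With one objective the answers are classical. A nearly best arm costs $\Theta(K\epsilon^{-2}\ln(1/\delta))$ pulls [3], [4], and the top $k$ arms cost $\Theta(K\epsilon^{-2}\ln(k/\delta))$ [5], [6]. With several objectives, there are gap-dependent bounds for identifying the front or a sparse cover of it [7]. They have been extended to fixed budgets [8] and to ordering cones [9]. The closest work is that of Kone et al. [10], who identify either a cover of the front or any $k$ nearly Pareto optimal arms. None of these methods competes with the best set of $k$ arms, and in the worst case their guarantees retain the factor $\ln K$. Recent work selects a few arms under other criteria, namely the distance to the objective-wise optima [11] and hypervolume regret [12].

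This paper answers both questions. Section II defines the problem and states the minimax rate.

Section III treats a more general problem: choosing among $M$ candidates when the loss of each is a maximum over the arms. Bottleneck exploration [13] is of this kind. We show that the cost per arm grows only as $\ln\ln M$. The nearest analogue we know is a bound of Kenyon and King [14] for evaluating a formula in disjunctive normal form from noisy bits. Their overhead is logarithmic in the width of the terms, whereas here a candidate may depend on all $K$ arms. Section IV applies our result to the best subfront.

Section V shows that the cost per arm no longer depends on $K$ when twice the optimal error is allowed. A hybrid of the two algorithms covers every approximation factor.

Section VI proves the matching lower bounds, and Section VII concludes.

## II. The Best Pareto Subfront Problem

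There are $K\ge10$ arms. Pulls of arm $i$ return independent, identically distributed vectors in $[0,1]^D$ with unknown mean $\mu_i=(\mu_i^1,\dots,\mu_i^D)$. Different arms are independent, but the components of one reward may be arbitrarily dependent. We write $\|\cdot\|$ for the maximum norm and put $L=\lceil\ln K\rceil$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/256$. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

**Approximation error.** Let $d(u,v)=\max_j(v^j-u^j)_+$. This is the least amount that must be added to all components of $u$ to make it weakly dominate $v$. The function $d$ satisfies the triangle inequality and is 1-Lipschitz in each argument. For a nonempty set $S$ of arms, put
$$\operatorname{err}(S)=\max_i\min_{s\in S}d(\mu_s,\mu_i),\qquad \mathrm{OPT}=\min_{|S|\le k}\operatorname{err}(S).$$
The error is the additive $\epsilon$-indicator [15]. Minimizing it for known vectors is a standard problem, studied in multiplicative form in [16]. We fix an optimal set $S^*$. Replacing an arm by one that dominates it does not increase the error, so we take $S^*$ inside the Pareto front.

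An algorithm is *$(\alpha,\epsilon,\delta)$-correct* if, on every instance, it returns at most $k$ arms $S$ with
$$\operatorname{err}(S)\le\alpha\,\mathrm{OPT}+\epsilon$$
with probability at least $1-\delta$. Let $N^*$ be the smallest fixed budget of pulls for which such an algorithm exists.

*Theorem 1:* Let $D\ge5$, $5\le k\le K/2$, $\epsilon\le1/K$ and $\alpha\ge1$. Then
$$N^*=\Theta\left(\frac K{\epsilon^2}\Big(\ln\frac{kD}\delta+(2-\alpha)_+^2\ln\ln K\Big)\right).\tag{1}$$
The upper bound holds for all $D,k\ge1$ and all $\epsilon\le1/\ln^3K$.

**Naive baseline.** By Hoeffding's inequality, the mean $y$ of $n$ pulls of arm $i$ satisfies
$$P(\|y-\mu_i\|>t)\le2De^{-2nt^2}.\tag{2}$$
As in [2], $O(K\epsilon^{-2}\ln(KD/\delta))$ pulls therefore estimate all means within $\epsilon/4$. The empirically best set then has error at most $\mathrm{OPT}+\epsilon$. This proves all our upper bounds when $K$ is bounded, so in their proofs we assume that $K$ exceeds a large absolute constant.

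We bound the number of pulls on the same event on which we prove correctness. Stopping the algorithm at that bound gives a fixed budget.

## III. Min-Max Identification

Consider at most $M$ candidates, where $M\ge K$. For every candidate $c$ and arm $i$ we are given a function $g_{c,i}:\mathbb R^D\to\mathbb R$ that is 1-Lipschitz in the maximum norm. The loss of $c$ is
$$F_c=\max_i g_{c,i}(\mu_i).$$
Let $c^*$ be a candidate of least loss $F^*$.

*Theorem 2:* If $\epsilon\le1/\ln^2K$, then a budget of $O\big(K\epsilon^{-2}\ln(D\ln M/\delta)\big)$ suffices to find, with probability at least $1-\delta$, a candidate with $F_c\le F^*+\epsilon$.

If $D>K$ or $1/\delta>K$, uniform sampling suffices, so assume otherwise. The budget then leaves many arms wrongly estimated, and one such arm can ruin a candidate. The algorithm computes in advance how closely each candidate must examine each arm. With these priorities, all rejected candidates together cost no more than the allowance for the accepted one.

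**Batches and checks.** Put
$$\eta=\frac\epsilon{13},\qquad B=\Big\lceil L\ln\frac{10M}\delta\Big\rceil,\qquad p=\frac{\delta}{100B},\qquad n=\Big\lceil\frac8{\eta^2}\ln\frac{4D+2}p\Big\rceil.$$
Then $n=O(\epsilon^{-2}\ln(D\ln M/\delta))$. A *batch* is $n$ fresh pulls of one arm. It is *bad* if its mean has error above $\eta/2$, which by (2) has probability at most $p$.

Let $y_i$ be the mean of the first batch of arm $i$, and let $z_i=\mu_i-y_i$. Call $i$ *misplaced* if $\|z_i\|>2\eta$. The algorithm keeps an estimate $x_i$, initially $y_i$, and uses two operations.

- To *resolve* $i$ is to replace $x_i$ by the mean of $\lceil3L/\eta^2\rceil\le Ln$ fresh pulls. This is done at most once per arm.
- To *check* an unresolved arm $i$ is to draw a new batch. The check passes if the batch mean is within $\eta$ of $y_i$. Otherwise it fails, and the arm is resolved.

Given $z_i=z$, the checks of $i$ pass independently with probability $\pi_i(z)=P(\|\xi-z\|\le\eta)$, where $\xi$ is $\mu_i$ minus a batch mean. For a misplaced arm this probability is at most $p$.

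**A list of plausible errors.** A hypergrid of the possible errors of an arm has size exponential in $D$. The next lemma shows that the errors likely to survive a check form a much shorter list.

Let $\hat\Sigma_i$ be the empirical covariance matrix of $27L^3$ separate pulls of arm $i$. It is positive semidefinite with entries in $[-1,1]$. For $\ell=1,\dots,L$, take every sequence of $\ell$ vectors, each of which is zero or plus or minus a column of $\hat\Sigma_i$. Enter $\eta$ times its sum in a list $\Theta_i$, with weight $\omega=(4D+2)^{-\ell}$. Repeated vectors count as different entries. The total weight of $\Theta_i$ is at most $\sum_\ell2^{-\ell}\le1$.

*Lemma 1:* Suppose that $\hat\Sigma_i$ is entrywise within $1/L$ of the covariance matrix of arm $i$, and let $\|z\|>2\eta$. Then either $\pi_i(z)\le K^{-3}$, or some $\theta\in\Theta_i$ satisfies
$$\|z-\theta\|\le3\eta\quad\text{and}\quad\pi_i(z)\le p\,\omega(\theta).\tag{3}$$

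*Proof:* Drop the index $i$. Consider the increasing compact convex sets
$$Z_\ell=\{\zeta+\eta\hat\Sigma^{1/2}x:\ \|\zeta\|\le2\eta,\ \|x\|_2^2\le\ell\},\qquad 0\le\ell\le L.$$
Suppose that $z\notin Z_{\ell-1}$, where $1\le\ell\le L+1$. By separation there is a vector $v$ with $\|v\|_1=1$ and
$$\langle v,z\rangle>2\eta+\eta s\sqrt{\ell-1},\qquad s=(v^\top\hat\Sigma v)^{1/2}\le1.$$
Put $u=1+s\sqrt{\ell-1}$. A passed check implies $\langle v,\xi\rangle>\eta u$. Now $\langle v,\xi\rangle$ is the mean of $n$ independent centered variables, bounded by 1, of variance at most $s^2+1/L$. Also $s^2\le u^2/\ell$, $1/L\le2u^2/\ell$ and $\eta u\le2u^2/\ell$, the last because $\eta\le1/L$. Bernstein's inequality gives
$$\pi(z)\le\exp\Big(-\frac{n\eta^2u^2}{2s^2+2/L+2\eta u/3}\Big)\le e^{-n\eta^2\ell/8}\le\Big(\frac p{4D+2}\Big)^{\ell}.\tag{4}$$
If $z\notin Z_L$, this is at most $K^{-3}$.

Otherwise let $\ell\ge1$ be least with $z\in Z_\ell$, and write $z=\zeta+\eta\hat\Sigma^{1/2}x$ accordingly. We use the perceptron argument for covering numbers, cf. [17]. The columns $a_j$ of $\hat\Sigma^{1/2}$ have Euclidean norm at most 1. Start from $x'=0$. While $|\langle a_j,x-x'\rangle|>1$ for some $j$, add $\pm a_j$ to $x'$, with the sign of that inner product. Each step lowers $\|x-x'\|_2^2$ by more than 1, so there are at most $\ell$ steps. At the end, $\theta=\eta\hat\Sigma^{1/2}x'$ is within $3\eta$ of $z$, and it occurs in the list with weight $(4D+2)^{-\ell}$. Now (4) gives (3). ∎

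**Priorities.** The algorithm resolves a small random sample $R$ of arms and sets $\tau_c=\max_{i\in R}g_{c,i}(x_i)$. The *threats* to candidate $c$ are
$$T_c=\{(i,\theta):\ \theta\in\Theta_i,\ g_{c,i}(y_i+\theta)>\tau_c+4\eta\}.$$
For a distribution $\lambda$ on the candidates, let $q(i,\theta)=\lambda\{c:(i,\theta)\in T_c\}$. Choose $\lambda$ to maximize $\sum\omega(\theta)\ln q(i,\theta)$, where the sum is over $\bigcup_cT_c$. This is a proportionally fair allocation in the sense of Kelly [18]. At the maximum, $q$ is positive on $\bigcup_cT_c$. Define
$$a_{c,i}=\sum_{\theta:(i,\theta)\in T_c}\frac{\omega(\theta)}{q(i,\theta)}.$$
The derivative of the objective in the direction from $\lambda$ to the point mass at $c$ is nonpositive. It equals $\sum_ia_{c,i}$ minus the total weight of all threats. That weight is at most $K$, so
$$\sum_ia_{c,i}\le K\quad\text{for every }c.\tag{5}$$

**The algorithm.** Let $\hat F_c=\max_ig_{c,i}(x_i)$ be the current estimate of the loss. The pseudo-code is given in Algorithm 1. We call one execution of Step 5 an *audit*.

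> 1. For all arms, compute $\hat\Sigma_i$ and $y_i$, and set $x_i\leftarrow y_i$.
> 2. Draw $\lceil K/L\rceil$ arms uniformly with replacement to form $R$. Resolve them, and compute all $\tau_c$ and $a_{c,i}$.
> 3. **While** some $c$ has at least $2B$ unresolved arms with $g_{c,i}(y_i)>\tau_c+3\eta$, resolve these arms.
> 4. Check every unresolved arm once.
> 5. Let $c$ minimize $\hat F_c$, and set $f\leftarrow\hat F_c$. **For** the levels $t=2^{-\lceil\log_2K\rceil},\dots,\frac14,\frac12,1$:
>    - check every unresolved arm with $t\,a_{c,i}\ge1$;
>    - **if** now $\hat F_c>f+8\eta$, abort the audit and restart Step 5.
> 6. **Return** $c$.

Algorithm 1: Min-max identification by audits

**Theoretical analysis.**

*Proof of Theorem 2:* Draw in advance, for every arm, the rewards that would resolve it and its sequence of check batches. Each of the following three events fails with probability at most $\delta/10$.

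(a) All $\hat\Sigma_i$ are entrywise accurate within $1/L$.

(b) All resolving estimates are accurate within $\eta$.

(c) For every $c$, the sample $R$ contains one of the $\min(B,K)$ arms with the largest values $g_{c,i}(\mu_i)$.

For (a), apply Hoeffding's inequality with tolerance $1/(3L)$ to all first and second moments. For (b), use (2). The failure probability of (c) is at most $Me^{-B/L}$. Assume all three. Then for every $c$,
$$\tau_c\le F_c+\eta,\qquad|\{i:g_{c,i}(\mu_i)>\tau_c+\eta\}|\le B.\tag{6}$$
In the next two paragraphs we condition on everything except the check batches.

*The best candidate looks good.* After Step 3, fewer than $2B$ unresolved arms have $g_{c^*,i}(y_i)>F^*+4\eta$, because $F^*+4\eta\ge\tau_{c^*}+3\eta$. They are all misplaced. Except with probability $2Bp$, Step 4 resolves them all. From then on
$$\hat F_{c^*}\le F^*+4\eta.\tag{7}$$

*A potential.* Call a misplaced arm $i$ *listed* if (3) holds for $z=z_i$ and some $\theta_i\in\Theta_i$, which we fix. By Lemma 1, except with probability $K^{-2}$, every misplaced arm that is unresolved after Step 4 is listed. For a listed arm, put $b_i=q(i,\theta_i)/\omega(\theta_i)$. Let $G_i$ be the number of passes before the first failure in its sequence of checks. Define
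$$\Phi=\sum_{i\text{ listed}}b_i\,2^{G_i}\,\mathbf 1\{G_i\ge1\}.$$
We have $E[2^{G_i}\mathbf 1\{G_i\ge1\}]\le\sum_{m\ge1}(2\pi_i(z_i))^m\le4\pi_i(z_i)$. Moreover, $(i,\theta_i)\in T_c$ implies $g_{c,i}(\mu_i)>\tau_c+\eta$. By (3) and (6),
$$E\Phi\le4p\sum_{i\text{ listed}}q(i,\theta_i)=4p\,E_{c\sim\lambda}\big|\{i\text{ listed}:(i,\theta_i)\in T_c\}\big|\le4pB.$$
So $\Phi\le1$ except with probability $4pB$. Assume that none of these exceptions occurs.

*Witnesses.* Consider an audit of $c$ with starting value $f$, and note that $f\ge\tau_c$. Call $i$ a *witness* if $g_{c,i}(\mu_i)>f+7\eta$. At the start of the audit a witness is unresolved and misplaced, hence listed. Since $g_{c,i}(y_i+\theta_i)>\tau_c+4\eta$, we have $(i,\theta_i)\in T_c$, and so $a_{c,i}\ge1/b_i$.

We claim that if a witness $i$ is still unresolved when level $t$ begins, then
$$G_i\ge1\quad\text{and}\quad t<b_i2^{G_i}.\tag{8}$$
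Here the end of a completed audit counts as the beginning of level $t=2$. Let $m$ be the number of checks of $i$ so far in this audit. Counting Step 4, we have $G_i\ge m+1$. These $m$ checks took place at the levels $t/2,\dots,t/2^m$. Thus $t2^{-m-1}a_{c,i}<1$. This also holds if $t2^{-m-1}$ lies below the first level, because $a_{c,i}\le K$. Hence $t<2^{m+1}/a_{c,i}\le b_i2^{G_i}$.

*Correctness.* Every aborted audit resolves an arm, so some audit is completed. By (8) and $\Phi\le1$, all its witnesses are resolved at its end. It was not aborted, so they satisfy $g_{c,i}(\mu_i)\le f+9\eta$. By (7), the returned candidate has $F_c\le f+9\eta\le F^*+13\eta$.

*Number of pulls.* By (5), level $t$ makes at most $tK$ checks. An audit that stops at level $t$ therefore makes at most $2tK$ checks. An abort at level $t$ is caused by an arm resolved at that level, and by (b) this arm is a witness. Different aborts have different such arms. By (8), all aborted audits together make at most $2K\Phi\le2K$ checks. With Step 4 and the completed audit, there are at most $5K$ checks.

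Let $Y$ count the bad batches among the $K$ initial batches and the first $5K$ checks. Unconditionally $EY\le6Kp$, so $Y\le K/L$ except with probability $6pL$. By (6), at least half of the arms resolved in each iteration of Step 3 are misplaced. So Step 3 resolves at most $2Y$ arms. A failed check requires a bad batch of that arm, so at most $Y$ checks fail. Including $R$, at most $5K/L$ arms are resolved.

The total number of pulls is at most $27KL^3+11Kn=O(Kn)$. The failure probabilities sum to at most $0.3\delta+K^{-2}+12pB<\delta$. ∎

## IV. Best Pareto Subfront Identification

The error of a set depends on its unknown representatives as well as on the arms they represent. To apply Theorem 2, we freeze estimates of the representatives and charge each candidate for their inaccuracy. The charge also keeps the returned arms close to the front.

*Theorem 3:* If $\epsilon\le1/\ln^2K$, a budget of $O\big(K\epsilon^{-2}\ln(kD\ln K/\delta)\big)$ suffices to return a set $S$ of at most $k$ arms such that, with probability at least $1-\delta$:

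i) $\operatorname{err}(S)\le\mathrm{OPT}+\epsilon$, and

ii) no arm exceeds a member of $S$ by more than $\epsilon$ in every objective.

*Proof:* Put $\eta=\epsilon/14$. Let $u_i$ be the mean of $\lceil\eta^{-2}\ln(8kD/\delta)\rceil$ pulls of arm $i$. By (2), with probability at least $1-\delta/2$, we have $\|u_s-\mu_s\|\le\eta$ for all $s\in S^*$ and $\|u_i-\mu_i\|\le K\eta$ for all $i$. Assume this. The optimal error $\hat\rho$ computed from the $u_i$ is then within $2K\eta$ of $\mathrm{OPT}$.

The candidates are the pairs $c=(S,\rho)$ with $1\le|S|\le k$, $\rho\in\hat\rho+\eta\mathbb Z$ and $|\rho-\hat\rho|\le(2K+1)\eta$. There are at most $M=(4K+3)K^k$ of them. Define
$$h_{c,i}(x)=\max\Big\{0,\ \min_{s\in S}d(u_s,x)-\rho,\ \max_{s\in S}\min_j(x^j-u_s^j),\ \mathbf 1\{i\in S\}\|x-u_i\|\Big\}.$$
Put $g_{c,i}=\rho/3+h_{c,i}$ and $H_c=\max_ih_{c,i}(\mu_i)$. The functions $g_{c,i}$ are 1-Lipschitz.

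There is a candidate $(S^*,\rho)$ with $\mathrm{OPT}\le\rho\le\mathrm{OPT}+\eta$, and it has $H_c\le\eta$. Hence $3F^*\le\mathrm{OPT}+4\eta$. Apply Theorem 2 with fresh pulls, accuracy $\eta$ and error probability $\delta/2$. It returns $c=(S,\rho)$ with $\rho+3H_c\le\mathrm{OPT}+7\eta$. The second and fourth terms of $h_{c,i}$ give
$$\mathrm{OPT}\le\operatorname{err}(S)\le\rho+2H_c\le\mathrm{OPT}+7\eta-H_c.$$
This proves i) and shows that $H_c\le7\eta$. The third and fourth terms then give $\min_j(\mu_i^j-\mu_s^j)\le2H_c\le\epsilon$ for all $i$ and all $s\in S$, which is ii). ∎

## V. Approximate Pareto Subfront Identification

By the triangle inequality, a set that represents the $k$ arms of $S^*$ within $\mathrm{OPT}$ represents all arms within $2\,\mathrm{OPT}$. So it is enough to find a random set that serves each *fixed* arm with high probability. We construct one with Clarkson's reweighting scheme [19].

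**Testing an arm.** In this section put $\eta=\epsilon/6$, $p=\delta/(1000k)$ and $n=\lceil\eta^{-2}\ln(2D/p)\rceil$. Let $y_i^{(m)}$ be the mean of $8^mn$ fresh pulls of arm $i$, and write $y_i=y_i^{(0)}$.

The *test* of $i$ runs through the stages $m=1,\dots,\lceil\log_2L\rceil$. It rejects the arm as soon as $\|y_i^{(m)}-y_i^{(m-1)}\|>3\eta2^{-m}$. Rejected arms are deleted, and no stage is ever sampled twice. We regard all rewards as drawn in advance, and call an arm *sound* if its test would not reject it. A set of arms is tested in parallel, stage by stage, until the first rejection.

**The algorithm.** Put $\gamma=\delta/(12k)$, $T=\lceil\gamma^{-1}\ln K\rceil$ and $b=\lceil\gamma^{-1}\ln(8TK^k/\delta)\rceil$. The pseudo-code is given in Algorithm 2.

> Compute all $y_i$, and give every arm weight 1.
>
> **For** rounds $t=1,\dots,T$:
> 1. Draw undeleted arms in proportion to their weights, with replacement, and test them, until $b$ draws are sound. Call these draws $R_t$.
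> 2. Order the sets $S$ of at most $k$ arms by increasing $\max_{i\in R_t}\min_{s\in S}d(y_s,y_i)$. Test them in this order, skipping sets with a deleted arm. Let $S_t$ be the first sound set and $\rho_t$ its value.
> 3. Double the weight of every arm $i$ with $\min_{s\in S_t}d(y_s,y_i)>\rho_t$.
>
> **Return** $(S_t,\rho_t)$ for a uniformly random $t$.

Algorithm 2: Factor-two Pareto subfront identification

*Theorem 4:* A budget of $O(K\epsilon^{-2}\ln(kD/\delta))$ suffices to return a set $S$ of at most $k$ arms and a number $\rho$ such that, with probability at least $1-\delta$,
$$\rho\le\mathrm{OPT}+\epsilon,\qquad\operatorname{err}(S)\le\mathrm{OPT}+\rho+\epsilon.$$

*Proof:* If $kD/\delta\ge K^{1/10}$, use the naive baseline and $\rho=0$. Otherwise use Algorithm 2.

By (2), $P(\|y_i^{(m)}-\mu_i\|>\eta2^{-m})\le p^{2^m}$. A rejection at stage $m$ requires this event at stage $m$ or $m-1$, so it has probability at most $2p^m$. Thus all arms of $S^*$ are sound except with probability $4kp$. Except with probability $K^{-2}$, the last stage is accurate for every arm. Summing over the stages then gives $\|y_i-\mu_i\|\le3\eta$ for every sound arm. Condition on rewards with these two properties.

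In each round, $R_t$ consists of $b$ independent weighted draws from the sound arms. Fix a set $S$. Except with probability $(1-\gamma)^b$, the sound arms farther from $S$ than all of $R_t$ carry at most a fraction $\gamma$ of the sound weight. By a union bound, this holds for all sets and rounds except with probability $\delta/8$.

In that case the final sound weight is at most $K(1+\gamma)^T$. Each sound arm is therefore doubled in at most $(\ln K+\gamma T)/\ln2\le3\gamma T$ rounds. Except with probability $3k\gamma=\delta/4$, no arm of $S^*$ is doubled in the returned round. Then $S_t$ represents $S^*$ within $\rho_t+6\eta$, so $\operatorname{err}(S_t)\le\mathrm{OPT}+\rho_t+6\eta$. Since $S^*$ is sound, also $\rho_t\le\mathrm{OPT}+6\eta$.

It remains to count pulls. A full test costs at most $16L^3n$. The sound draws and the sets $S_t$ therefore cost at most $16T(b+k)L^3n=O(k^3\delta^{-2}L^5n)=O(Kn)$.

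Every other test ends with a deletion. A deletion at stage $m$ accounts for at most $2k8^mn$ pulls, including those of the arms tested in parallel. The expected total is at most
$$K\sum_{m\ge1}2p^m\cdot2k8^mn\le64kpKn.$$
So this total is at most $Kn$ except with probability $64kp$. The failure probabilities sum to less than $\delta$. ∎

**A hybrid algorithm.** If $\mathrm{OPT}$ is small, a factor of two does little harm. If it is large, Theorem 3 can be run at a coarser accuracy. The number $\rho$ tells the two cases apart.

*Proof of the upper bound in Theorem 1:* Put $\beta=\max\{2-\alpha,(\ln\ln K)^{-1/2}\}\le1$. It suffices to reach error $(2-\beta)\mathrm{OPT}+\epsilon$. Apply Theorem 4 with $\epsilon/4$ and $\delta/2$. If $\beta\rho\le\epsilon/2$, return its set, which satisfies
$$\operatorname{err}(S)\le\mathrm{OPT}+(1-\beta)(\mathrm{OPT}+\epsilon/4)+\beta\rho+\epsilon/4\le(2-\beta)\mathrm{OPT}+\epsilon.$$
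Otherwise $\mathrm{OPT}\ge\rho-\epsilon/4\ge\epsilon'$, where $\epsilon'=\epsilon/(4\beta)\le1/\ln^2K$. Apply Theorem 3 with $\epsilon'$ and $\delta/2$. Its set has error at most
$$\mathrm{OPT}+(1-\beta)\epsilon'+\epsilon/4\le(2-\beta)\mathrm{OPT}+\epsilon.$$
This second run costs $O(\beta^2K\epsilon^{-2}\ln(kD\ln K/\delta))$. Since $\beta^2\ln\ln K\le1+(2-\alpha)_+^2\ln\ln K$, the bound follows. ∎

## VI. Lower Bounds

We assume the hypotheses of Theorem 1. We first show that the double logarithm is necessary for every $\alpha<2$, and then treat the first term of (1).

**A switching network.** A butterfly network has $Q=2^w$ wires, labelled by $\{0,1\}^w$, and $w$ stages. In stage $\ell$, each pair of wires that differ only in bit $\ell$ meets at a switch. A switch in state 1 exchanges the tokens on its two wires, and a switch in state 0 does not. There are $m=wQ/2$ switches. A setting $\sigma\in\{0,1\}^m$ defines a permutation from inputs to outputs, also written $\sigma$.

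A token travels from $x$ to $y$ exactly when, for every $\ell$, the stage-$\ell$ switch $(y_1,\dots,y_{\ell-1},*,x_{\ell+1},\dots,x_w)$ has state $x_\ell\oplus y_\ell$. We call $(\ell;y_1,\dots,y_\ell;x_\ell,\dots,x_w)$ a *link* of the pair $(x,y)$. The link is *open* if its switch has the required state, and *blocked* otherwise. There are $2wQ$ links.

Read $x$ as an integer with $x_w$ most significant, and $y$ as an integer with $y_1$ most significant. The pairs that use a given link then form a rectangle $[a,b]\times[a',b']$ in $\{0,\dots,Q-1\}^2$.

Given sets $X$ of inputs and $Y$ of outputs, a *leak* is a pair $(x,y)$ with $x\in X$, $y\notin Y$ and $\sigma(x)=y$. A *tester* knows $X$ and $Y$ and makes noisy queries to switches. Each query independently returns the true state with probability $(1+r)/2$. The tester must reject with probability at most $1/w$ if there is no leak, and accept with probability at most $1/8$ if there is one.

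*Lemma 2:* If $r\le1/16$ and $w$ exceeds an absolute constant, every tester needs a budget of at least $m\ln w/(256r^2)$ queries.

The tester must locate a constant fraction of its own estimation errors, and the $Q$ bits that describe $Y$ are too few to help. The proof starts with a reduction to exact queries, in the spirit of [20], [21]. Stopped random walks are used for a related change of noise level in [22].

*Proof:* For each switch $i$, view the successive answers as the $\pm1$ steps of a random walk. Let $T_i$ be the first time it reaches $\pm h$, where $h=\lceil\ln w/(8r)\rceil$. Let $\tilde\sigma_i$ be the state indicated by the side of exit.

Every stopped path has likelihood ratio $\kappa=((1+r)/(1-r))^h$ in favor of that state. This has two consequences. First, the errors $e_i=\sigma_i\oplus\tilde\sigma_i$ are independent Bernoulli variables with mean $p=1/(1+\kappa)$. Since $\kappa\le e^{3rh}$, we have $w^{-1/2}\le p\le1/2$. Second, given $\tilde\sigma_i$, the law of the stopped path does not depend on $\sigma_i$.

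Let $J$ be the set of switches $i$ queried more than $T_i$ times. The tester can thus be simulated by a randomized procedure that is given $\tilde\sigma$ and adaptively reads the exact value $\sigma_i$ only for $i\in J$. We analyze this procedure.

*Many errors are read.* Fix $\sigma$ and $X$, and let $Y=\sigma(X)$, so that there is no leak. Call a switch *critical* if exactly one of the two tokens through it starts in $X$. Flipping a critical switch $i$ exchanges the destinations of these tokens. This gives a setting $\sigma'$ with a leak for the same $X$ and $Y$.

The run under $\sigma$ given $e_i=1$ and the run under $\sigma'$ given $e_i=0$ have the same law until switch $i$ is read. Therefore
$$P_\sigma(e_i=1,\ i\notin J,\ \text{accept})\le\frac p{1-p}P_{\sigma'}(\text{accept})\le\frac p4.$$
Also $P_\sigma(\text{reject})\le1/w\le p/4$. Hence $P_\sigma(e_i=1,\ i\in J)\ge p/2$. Now take $\sigma$ and $X$ independent and uniform. Each switch is critical with probability $1/2$, so
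$$E\sum_{i\in J}e_i\ge pm/4.\tag{9}$$

*Errors cannot be targeted.* Run the same procedure with a fixed set $Y_0$ in place of $\sigma(X)$. Because $\sigma$ is uniform, the errors are independent of $(\tilde\sigma,X)$. Each read therefore reveals a fresh Bernoulli($p$) variable. So
$$W(Y_0)=2^{\sum_{i\in J}e_i}(1+p)^{-|J|}$$
is the final value of a martingale with at most $m$ steps, and it has mean 1. Define all these runs on one probability space. Then $EW(\sigma(X))\le\sum_{Y_0}EW(Y_0)=2^Q$. For the run with $Y=\sigma(X)$, Jensen's inequality gives
$$\ln2\cdot E\sum_{i\in J}e_i-p\,E|J|\le Q\ln2.$$
With (9) and $Q/p\le2m/\sqrt w$, this yields $E|J|\ge m/8$ for large $w$.

Finally, the drift of a walk during $h/(2r)$ steps is at most $h/2$. Kolmogorov's inequality gives $P(T_i\le h/(2r))\le2/(rh)\le1/16$. So, in expectation, at least $m/16$ switches are queried more than $h/(2r)\ge\ln w/(16r^2)$ times. ∎

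**The network as a bandit.** We encode rectangles as points in four dimensions, a device also used by Pach and Tardos [23]. A fifth objective carries the noise.

Each arm has a *position* $v\in\mathbb Z^4$ and a *height* $j$. Its first four rewards are deterministic and equal to $1/2+2rv$ componentwise. Its fifth reward has mean $1/2+(j-3/2)r$. Any further rewards are zero. With $U=3Q$, the arms are as follows.

| Arm | Position | Height |
|---|---|---|
| top arm | $(U,U,U,U)$ | 0 |
| selector $A_v$, $v\in X$ | $(v,\ U,\ 2Q-v,\ U)$ | 1 |
| selector $B_v$, $0\le v<Q$ | $(U,\ -v,\ U,\ Q+v)$ | 1 |
| selector $A'_v$, $0\le v<Q$, $v\notin Y$ | $(2Q-v,\ U,\ v,\ U)$ | 1 |
| selector $B'_v$, $0\le v<Q$ | $(U,\ Q+v,\ U,\ -v)$ | 1 |
| guard $C_u$, $-1\le u<Q$ | $(-U,\ -U,\ 2Q-u,\ Q+u+1)$ | 2 |
| guard $C'_u$, $-1\le u<Q$ | $(2Q-u,\ Q+u+1,\ -U,\ -U)$ | 2 |
| link $[a,b]\times[a',b']$ | $(b+1,\ 1-a,\ b'+1,\ 1-a')$ | 1 if open, 2 if blocked |
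| isolated arm $u$, $1\le u\le k-5$ | $(u,\ -u,\ -U-1,\ -U-1)$ | 4 |

The fifth reward of a link is Bernoulli with mean $(1\pm r)/2$, so one noisy query simulates one pull. All other rewards are deterministic. If $k\le Q$ and $rQ\le1/16$, all rewards lie in $[0,1]$. For large $w$ there are at most $3wQ$ arms, and we may add copies of the top arm.

*Lemma 3:* Suppose that there is a leak. Then $\mathrm{OPT}\le r$. Moreover, from any set $S$ with $|S|\le k$ and $\operatorname{err}(S)<2r$, a leak can be computed without queries.

*Proof:* Say that one arm is *above* another if its position is at least as large in all four coordinates. The table gives the following facts.

- Apart from the top arm and $C_u$ itself, the arms above $C_u$ are the $A_v$ with $v\le u$ and the $B_v$ with $v>u$. The same holds with primes.
- $A_v$ is above the link $[a,b]\times[a',b']$ exactly when $v>b$, and $B_v$ exactly when $v<a$. The same holds with primes.

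Let $(x,y)$ be a leak. Take the top arm, the isolated arms, and $A_x,B_x,A'_y,B'_y$. The top arm represents all arms of height at most 1 within $r$. Every guard lies below one of the four selectors. So does every blocked link, since its rectangle does not contain $(x,y)$. Hence $\mathrm{OPT}\le r$.

Now let $\operatorname{err}(S)<2r$. Every arm has a representative in $S$ that is above it and is at most one unit lower in height. So $S$ contains all isolated arms and a copy of the top arm. None of these represents a guard or a blocked link.

The guards $C_{Q-1},C_{-1},C'_{Q-1},C'_{-1}$ have disjoint sets of possible representatives. Each is represented by itself or by a selector of type $A,B,A',B'$, respectively. These four representatives exhaust $S$. Replace any guard among them by a selector above it. Such selectors exist, since a leak exists.

We obtain $A_x,B_{x'},A'_y,B'_{y'}$ such that every guard and every blocked link lies below one of them. The guard $C_{x'}$ forces $x\le x'$, and likewise $y\le y'$. A link whose rectangle contains $(x,y)$ has $x\le b$, $x'\ge a$, $y\le b'$ and $y'\ge a'$. It lies below none of the four selectors, so it is open. Thus $\sigma(x)=y$, with $x\in X$ and $y\notin Y$. ∎

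*Theorem 5:* Suppose that $K$ exceeds an absolute constant, $k\le\ln K$ and $2-\alpha\ge(\ln\ln K)^{-1/2}$. Then $N^*=\Omega\big((2-\alpha)^2K\epsilon^{-2}\ln\ln K\big)$.

*Proof:* Let $w$ be largest with $3w2^w\le K$. Then $w=\Theta(\ln K)$, $m\ge K/24$ and $k\le Q$. Put $r=2\epsilon/(2-\alpha)$, so that $\alpha r+\epsilon<2r$. Since $\epsilon\le1/K$, we have $rQ\le2\sqrt{\ln\ln K}/(3w)\le1/16$.

We turn a correct algorithm with budget $N$ into a tester. Run it on the bandit above, and decode a pair $(x,y)$ with $x\in X$ and $y\notin Y$ as in Lemma 3. Accept if the decoding fails. Otherwise query each of the $w$ switches on the route $\lceil4r^{-2}\ln w\rceil$ times, and reject exactly when the majority votes say that all $w$ links are open.

All votes are correct except with probability $1/w$. So without a leak we reject with probability at most $1/w$. With a leak, Lemma 3 shows that we accept with probability at most $\delta+1/w\le1/8$. Lemma 2 now gives
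$$N\ge\frac{m\ln w}{256r^2}-w\lceil4r^{-2}\ln w\rceil=\Omega(Kr^{-2}\ln\ln K).\qquad∎$$

**The first term.** The remaining bound adapts standard change-of-measure arguments, cf. [4], [6]. It uses instances with $\mathrm{OPT}=0$, so it holds for every $\alpha$.

*Theorem 6:* $N^*=\Omega(K\epsilon^{-2}\ln(kD/\delta))$.

*Proof:* Divide the arms into $k$ groups. In group $g$ the first two rewards are deterministic and equal to $(2\epsilon g,1-2\epsilon g)$, so no arm represents an arm of another group within $\epsilon$. Leftover arms and unspecified objectives have reward zero. Consider a correct algorithm with budget $N$.

*Dependence on $k/\delta$.* Give each group $n=\lfloor K/k\rfloor\ge2$ arms and an independent random type $t_g$. The type is 1 with probability $1/2$, and otherwise uniform on $\{2,\dots,n\}$. The third reward is Bernoulli. Its mean is $1/2+2\epsilon$ for arm 1 of the group, $1/2+4\epsilon$ for arm $t_g$ if $t_g\ne1$, and $1/2$ for the others. A correct output consists of the arms $t_g$. So the algorithm yields guesses $\hat t_g$ that are all right with probability at least $1-\delta$.

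Let $u_g$ be the posterior probability that $\hat t_g$ is wrong. The posterior is a product over the groups, so $1-\delta\le E\prod_g(1-u_g)\le Ee^{-\sum_gu_g}$. Hence $E\min(1,\sum_gu_g)\le2\delta$. The expected fraction of groups with $u_g>16\delta/k$ is therefore at most $1/8$. For the events $\mathcal E_g=\{\hat t_g=1,\ u_g\le16\delta/k\}$ we obtain
$$\frac1k\sum_gP(\mathcal E_g\mid t_g=1)\ge1-2(\delta+\tfrac18)\ge\frac12,\qquad P(\mathcal E_g\mid t_g\ne1)\le\frac{32\delta}k.$$

Let $N_{g,b}$ count the pulls of arm $b\ge2$ of group $g$. Types 1 and $b$ differ only in that arm, with relative entropy at most $90\epsilon^2$ per pull. The chain rule and data processing give
$$90\epsilon^2E[N_{g,b}\mid t_g=1]\ge P(\mathcal E_g\mid t_g=1)\ln\frac1{P(\mathcal E_g\mid t_g=b)}-\ln2.$$
Sum over $b$ using Jensen's inequality, and then over $g$. This gives
$$180\epsilon^2N\ge\tfrac12k(n-1)\ln\frac{k}{128\delta}=\Omega\big(K\ln(k/\delta)\big).$$

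*Dependence on $D$.* We may assume that $D$ is large. Let the first $k-1$ groups be single arms, and let the last have $n=K-k+1>K/2$ arms. In the last group, objectives $3,\dots,D$ are independent Bernoulli variables. Under $P_0$ they all have mean $1/2$. Under $P_a$, arm $a$ has mean $1/2+2\epsilon$ in one of them, chosen uniformly. A correct output under $P_a$ contains $a$ and no other arm of the last group. Call this event $\mathcal A_a$.

Put $t=\lfloor\ln D/(32\epsilon^2)\rfloor$. For the first $t$ rewards of arm $a$, the $\chi^2$-divergence of $P_a$ from $P_0$ is $((1+16\epsilon^2)^t-1)/(D-2)\le1/100$. So their total variation distance is at most $1/10$.

Suppose that $N\le nt/4$. The events $\mathcal A_a$ are disjoint. By averaging, there is an arm $a$ such that, with $P_0$-probability at least $1/4$, it is pulled at most $t$ times and $\mathcal A_a$ fails. This event depends on arm $a$ only through its first $t$ rewards. Its $P_a$-probability is therefore at least $0.15>\delta$, a contradiction. Hence $N=\Omega(K\epsilon^{-2}\ln D)$. ∎

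If a hypothesis of Theorem 5 fails, then $(2-\alpha)_+^2\ln\ln K=O(\ln(kD/\delta))$. Theorems 5 and 6 thus give the lower bound in (1), which completes the proof of Theorem 1.

## VII. Conclusions

We determined the minimax budget for approximating a Pareto front with a prescribed number of arms, jointly in $K$, $D$, $k$, $\alpha$, $\epsilon$ and $\delta$. The size of the front plays no role. Up to a factor of two in the error, the cost per arm depends on the size of the representation and not on the number of arms. Every smaller factor costs an additional term of order $(2-\alpha)^2\epsilon^{-2}\ln\ln K$ per arm, already with five objectives and five representatives.

The results concern the number of pulls. The algorithms enumerate sets of $k$ arms, and we have not optimized the constants. It remains open whether the double logarithm is needed with fewer than five objectives or representatives, and what the exact rate is for coarse accuracies $\epsilon>1/K$.
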